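# Shifting Regret, Forgetting, and Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether algorithms that track a changing matrix forget old losses. On the simplex, fixed share has $\tilde O(\sqrt T)$ shifting regret and forgets geometrically. We show that its matrix version does not: already for $3\times3$ matrices, changing the first loss by $e^{-\Omega(\sqrt T/\log T)}$ can make a later prediction almost orthogonal to what it would have been. We then determine the price of repairing this within twisted mirror descent. A linear fractional twist is a contraction and has shifting regret $\tilde O(T^{3/5})$. The exponent $3/5$ is optimal in two senses. In dimension at least $\log T$, no non-expansive, basis-independent twist improves on it, whatever the regularizer. In a natural family containing fixed share, every twist that improves on it is exponentially unstable in each fixed dimension $N\ge3$.

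## 1. Introduction

A forecaster in a changing environment has to give up what it learned earlier. Shifting regret measures this ability indirectly, by comparing the forecaster with a moving predictor. In this paper we also consider a direct measure: how much the current prediction depends on a single old loss.

For prediction with expert advice the two requirements are compatible. The fixed share algorithm of Herbster & Warmuth (1998) has nearly optimal shifting regret (see also Cesa-Bianchi et al., 2012). It is also the filter of a hidden Markov model (see Koolen & de Rooij, 2008), and it forgets because its mixing step contracts Hilbert's projective metric (Birkhoff, 1957; Atar & Zeitouni, 1997). Hence a corrupted loss has a small and fading effect, and rounding errors are never amplified. Non-expansive updates are also the basis of the stability analysis of gradient descent (Hardt et al., 2016).

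The regret bounds of exponential weighting carry over to matrices (Tsuda et al., 2005; Arora & Kale, 2007; Warmuth & Kuzmin, 2008). György & Szepesvári (2016) proved the same for shifting regret. Their *twisted mirror descent* (TMD) algorithm applies an extra map, the twist, after each mirror descent step, and mixing with the identity gives a matrix version of fixed share. Later work gave data-dependent bounds (Lu & Zhang, 2019) and bounds for learning quantum states (Chen et al., 2024). To our knowledge, the stability of such updates has not been studied. Vansover-Hager et al. (2026) recently showed that mirror descent can be exponentially sensitive to its initial point, for the entropy even with linear losses. That is a different effect: with linear losses and no twist, the distance between the logarithms of two runs is constant, and it is this distance that we study.

In this paper we show that stability, unlike regret, does not carry over to matrices. Matrix fixed share can amplify a perturbation exponentially and retain it forever (Theorem 5). Discounting is stable, but its shifting regret bound is of order $T^{2/3}$. We give a contracting twist whose regret against $k$ switches, or path length of order $k$, is $\tilde O(T^{3/5}k^{2/5})$ (Corollary 7). Our main result is a matching lower bound for all non-expansive twists that do not depend on a basis (Theorem 8). Finally, for a family of twists containing all of these examples, the same exponent separates contraction from exponential instability (Theorem 13).

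The arguments build on classical facts from operator theory. Monotone scalar functions need not be monotone on matrices (Löwner, 1934), and Lipschitz constants can grow on passing to matrices (see Aleksandrov & Peller, 2016). What we add is that a regret guarantee forces a twist to have such a defect, and that the environment can exploit the defect repeatedly.

## 2. Preliminaries

Let $\mathbb S$ be the space of real symmetric $N\times N$ matrices, $N\ge2$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. The trace norm is $\|\cdot\|_1$, the spectral norm is $\|\cdot\|_\infty$, and $E_i$ is the projection on the $i$th coordinate. In round $t$ the forecaster predicts $W_t\in K=\{W\succeq0:\operatorname{tr}W=1\}$ and suffers loss $\langle F_t,W_t\rangle$, where $F_t\in\mathbb S$ and $\|F_t\|_\infty\le1$. The regret against $U_q,\dots,U_s\in K$ and the variation of this sequence are
$$\mathcal R(U_q^s)=\sum_{t=q}^s\langle F_t,W_t-U_t\rangle,\qquad D_V(U_q^s)=\sum_{t=q}^{s-1}\|U_{t+1}-U_t\|_1 .$$
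With $G(X)=e^{-X}/\operatorname{tr}e^{-X}$, TMD with the entropy regularizer takes the following form.

> **Algorithm 1** Entropic TMD with step size $\eta>0$ and twist $\phi$.
> 1. Set $V_1=W_1=I/N$.
> 2. In round $t$, predict $W_t$, and set $V_{t+1}=G(-\log W_t+\eta F_t)$ and $W_{t+1}=\phi(V_{t+1})$.

Let $\operatorname{osc}(X)=\lambda_{\max}(X)-\lambda_{\min}(X)$. This is a norm on $\mathbb S_0=\mathbb S/\mathbb RI$, and $\langle Z,X\rangle\le\|Z\|_1\operatorname{osc}(X)/2$ when $\operatorname{tr}Z=0$. Adding a multiple of $I$ to a loss changes neither the predictions nor the regret, so any $F$ with $\operatorname{osc}(F)\le2$ may serve as a loss.

For positive definite $V,V'\in K$, define
$$\operatorname{dist}(V,V')=\operatorname{osc}(\log V-\log V').$$
The loss step of Algorithm 1 is an isometry of this metric, which for diagonal matrices is Hilbert's projective metric.

Primes will mark a second run of the same algorithm. The *sensitivity* of an algorithm is the least $S$ such that $\|W_t-W_t'\|_1\le S\sum_s\|F_s-F_s'\|_\infty$ for all $t\le T$ and all pairs of loss sequences.

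**Lemma 1.** *If $\phi$ is $\gamma$-Lipschitz with respect to $\operatorname{dist}$, then*
$$\|W_t-W'_t\|_1\le\eta\sum_{s<t}\gamma^{t-s}\|F_s-F_s'\|_\infty .$$

*Proof.* We have $\operatorname{dist}(W_{t+1},W'_{t+1})\le\gamma(\operatorname{dist}(W_t,W_t')+2\eta\|F_t-F_t'\|_\infty)$. By the matrix Pinsker inequality,
$$\|W-W'\|_1^2\le\langle W-W',\log W-\log W'\rangle\le\|W-W'\|_1\operatorname{dist}(W,W')/2 .$$
Unrolling the first inequality and applying the second gives the claim. $\square$

Thus a non-expansive twist ($\gamma=1$) gives sensitivity at most $\eta$, and a contraction ($\gamma<1$) also forgets.

We call $\phi$ a *sharing twist* if $\phi(V)=G(h(-\log V))$ with $h(x)=x-b(x)$, where $b$ is convex and continuously differentiable on $[0,\infty)$ and $0\le b'\le1$. The next lemma uses the standard link between order preservation and non-expansiveness (Crandall & Tartar, 1980).

**Lemma 2.** *Let $\phi$ be a sharing twist with $h'\le\gamma$. Then $\operatorname{dist}(\phi(V),\phi(V'))\le\gamma\operatorname{dist}(V,V')$ whenever $V$ and $V'$ commute. If $h$ is operator monotone, this holds for all $V,V'$.*

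*Proof.* Let $X=-\log V$ and $X'=-\log V'$, and let $-a_-$ and $a_+$ be the smallest and largest eigenvalues of $X-X'$. Since $\operatorname{tr}e^{-X}=\operatorname{tr}e^{-X'}$, both $a_\pm$ are non-negative. Under either assumption,
$$h(X)\preceq h(X'+a_+I)\preceq h(X')+\gamma a_+I .$$
Likewise $h(X')\preceq h(X)+\gamma a_-I$. Hence $\operatorname{osc}(h(X)-h(X'))\le\gamma(a_++a_-)$. $\square$

**Example 3.** Discounting is the sharing twist with $b(x)=\alpha x$. Fixed share, $\phi(V)=(1-\alpha)V+\alpha I/N$, is the sharing twist with
$$b(x)=\log(1+\kappa e^x),\qquad\kappa=\frac{\alpha}{N(1-\alpha)} .$$
For $\alpha=1/T$ and $\eta=\sqrt{k\log(NT)/T}\le1$, its regret is $O(\sqrt{kT\log(NT)})$ whenever $1+D_V(U_1^T)/2\le k$ (György & Szepesvári, 2016, Theorem 7). On diagonal matrices it is a linear map with positive entries, and hence a contraction (Birkhoff, 1957).

For a sharing twist we call $X_t=-\log V_t\in\mathbb S_0$ the *state*. It satisfies $X_1=0$ and
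$$X_{t+1}=X_t-B(X_t)+\eta F_t,\qquad B(X)=b(-\log G(X)).\tag{1}$$
If $\operatorname{osc}B(X_t)\le\eta$, the environment can therefore move the state by any increment of oscillation at most $\eta$.

Let $x_1,\dots,x_N$ be the eigenvalues of $-\log G(X)$. Write $b[x,x']=(b(x)-b(x'))/(x-x')$, with $b[x,x]=b'(x)$. By the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), the derivative of $B$ in an eigenbasis of $X$ is
$$(DB(X)[H])_{ij}=b[x_i,x_j]\,\big(H-\langle G(X),H\rangle I\big)_{ij}.\tag{2}$$

## 3. The instability of matrix fixed share

When the weight of a direction becomes very small, fixed share resets it relative to the leading direction. This erases a diagonal entry of the difference between two runs. The next lemma shows that the off-diagonal entries survive. Given an orthonormal basis and $q\in[0,1]$, let
$$P_qH=H-q(H_{NN}-H_{11})E_N .$$

**Lemma 4.** *Fix $N\ge3$ and $M\ge1$. Consider fixed share with $\eta\le1$ and with $\Lambda=\log\frac{\eta}{N\kappa}$ sufficiently large. For each orthonormal basis there is a sequence of $O(\Lambda/\eta)$ losses that takes the state $0$ to $0$, and takes every state $H$ with $\operatorname{osc}(H)\le M$ to a state $H^+$ with*
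$$\operatorname{osc}(H^+-P_1H)=O(\Lambda^{-1/2})\operatorname{osc}(H).$$
*The constants depend only on $N$ and $M$.*

*Proof.* Let $J=\operatorname{diag}(0,\frac12,\dots,\frac12,1)$. We steer the run started at $0$ through the states $y_tJ$. Here $y_t$ rises from $0$ to $\Lambda$ in $\lceil\Lambda/\eta\rceil$ equal steps, stays there for $\lceil\sqrt\Lambda/\eta\rceil$ rounds, and returns in the same way.

Put $p_t=\kappa e^{y_t}=(\eta/N)e^{y_t-\Lambda}$. Since $0\preceq B(y_tJ)\preceq Np_tI\preceq\eta I$, this steering is possible. Moreover,
$$\sum_tp_t\ge\frac{\sqrt\Lambda}N,\qquad\sum_t\frac{p_t}{1+y_t}=O(\Lambda^{-1/2}).\tag{3}$$

Consider $X=y_tJ+Z$ with $\operatorname{osc}(Z)\le3M$. The ordered eigenvalues in (2) satisfy $x_1=O(1)$, $x_N=y_t+O(1)$, and $x_i=y_t/2+O(1)$ otherwise. Because of these gaps, the two extreme eigenprojections are within $O(1/(1+y_t))$ of $E_1$ and $E_N$, and $G(X)$ is within the same distance of $E_1$.

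Both $b(x)$ and $b'(x)$ lie in $[0,\kappa e^x]$. So every divided difference except $b[x_N,x_N]$ is $O(p_t/(1+y_t))$, while $q=b'(x_N)=\Theta(p_t)$. Hence (2) gives, for every $H$,
$$DB(X)[H]=q(H_{NN}-H_{11})E_N+O\Big(\frac{p_t\operatorname{osc}(H)}{1+y_t}\Big).$$

Let $H_t$ be the difference between the runs started at $H$ and at $0$. As long as $\operatorname{osc}(H_t)\le3M$, integrating along the segment between the two states gives
$$H_{t+1}=P_{q_t}H_t+O\Big(\frac{p_t\operatorname{osc}(H_t)}{1+y_t}\Big),\qquad q_t\in[0,1],\quad q_t=\Theta(p_t).$$
We have $P_qP_{q'}=P_{1-(1-q)(1-q')}$ and $\operatorname{osc}(P_qH)\le2\operatorname{osc}(H)$, so every product of these maps has norm at most $2$. By induction and (3), $\operatorname{osc}(H_t)\le3\operatorname{osc}(H)$ throughout, and the accumulated error is $O(\Lambda^{-1/2})\operatorname{osc}(H)$. Finally, $\prod_t(1-q_t)=e^{-\Omega(\sqrt\Lambda)}$ by (3). $\square$

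On diagonal matrices $P_1$ cannot increase the oscillation. On general matrices it can, which leads to the following result. Note that $2$ is the largest possible trace distance between two predictions.

**Theorem 5.** *For every $N\ge3$ and $\delta>0$ there is a constant $C$ with the following property. Run fixed share with $\eta\le1/2$ and $0<\alpha\le\eta/C$, and let $\zeta\in(0,1]$. Then there are two infinite loss sequences with $\|F_1-F_1'\|_\infty=\zeta$ and $F_t=F_t'$ for all $t\ge2$, such that*
$$\|W_t-W_t'\|_1\ge2-\delta$$
*for infinitely many $t$. The first such $t$ is at most $\frac C\eta\log\frac\eta\alpha\log\frac1{\eta\zeta}$.*

*Proof.* We first show that every non-zero $H\in\mathbb S_0$ has a basis in which $\operatorname{osc}(P_1H)\ge1.1\operatorname{osc}(H)$. After shifting, scaling and possibly negating $H$, its extreme eigenvalues are $0$ and $1$, and a third eigenvalue is $s\in[\frac12,1]$. Choose the first and last basis vectors in the plane of the eigenvectors for $0$ and $s$, so that $P_1$ acts on this block by
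$$\frac s5\begin{pmatrix}1&2\\2&4\end{pmatrix}\longmapsto\frac s5\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
The new block has the eigenvalue $-s/5\le-0.1$, and the eigenvalue $1$ is untouched.

Choose $M\ge1$ with $2Ne^{-M/4}\le\delta/2$. Let $F_1=0$ and $F_1'=\zeta E_1$, so that the two states become $0$ and $H=\eta\zeta E_1$. While $\operatorname{osc}(H)<M$, apply Lemma 4 in the basis just described. For large $C$, each application multiplies $\operatorname{osc}(H)$ by a factor in $[1.05,3]$. After $O(\log\frac1{\eta\zeta})$ applications, $M\le\operatorname{osc}(H)\le3M$.

Now steer the first run to $-H/2$ and back, in $O(1/\eta)$ rounds. On states of oscillation at most $6M$ we have $B=O(\alpha)$, so the difference between the runs changes by $O(\alpha/\eta)$ in total. At the turning point the predictions are therefore within $O(\alpha/\eta)$ of $G(-H/2)$ and $G(H/2)$. These matrices commute. If $v_i,v_i'$ are their corresponding eigenvalues, their trace distance is at least
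$$2-2\sum_i\sqrt{v_iv_i'}=2-\frac{2N}{\sqrt{\operatorname{tr}e^{H/2}\operatorname{tr}e^{-H/2}}}\ge2-2Ne^{-M/4}.$$
This gives the first required round.

After the return, play zero losses. The first run stays at $0$, while $V_t'-I/N\ne0$ is multiplied by $1-\alpha$ in each round. Eventually $0<\operatorname{osc}(H)<M$, and the construction can be repeated. $\square$

In particular, for $\alpha=1/T$ and $T^{-1/2}\le\eta\le1/2$, a perturbation of size $e^{-\Omega(\sqrt T/\log T)}$ separates the two runs before round $T$.

## 4. A twist that forgets

By Lemma 2, we should look for an operator monotone $h$. For small regret, $h$ should be close to the identity near zero, where the eigenvalues with large weight lie, and it should pull large arguments back strongly. We take
$$h(x)=\frac{x}{1+\varepsilon+\varepsilon x}.\tag{4}$$
Linear fractional maps of this kind also underlie the contraction of the Kalman filter (Bougerol, 1993). Like fixed share, the resulting algorithm needs one eigendecomposition per round.

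**Theorem 6.** *Let $\eta,\varepsilon>0$ and $\Lambda\ge\max\{1,\log(N/\varepsilon)\}$, with $3\varepsilon\Lambda\le1$. Then TMD with the twist (4) satisfies*
$$\|W_t-W_t'\|_1\le\eta\sum_{s<t}(1+\varepsilon)^{-(t-s)}\|F_s-F_s'\|_\infty .$$
*Furthermore, on every interval and for every comparator sequence,*
$$\mathcal R(U_q^s)\le\frac{\log N+\sqrt{2\eta/\varepsilon}\,\big(1+D_V(U_q^s)/2\big)}{\eta}+(s-q+1)\Big(\frac\eta2+\frac{7\varepsilon\Lambda^2}\eta\Big).$$

*Proof.* The function $h(x)=\frac1\varepsilon\big(1-\frac{1+\varepsilon}{1+\varepsilon+\varepsilon x}\big)$ is operator monotone because inversion reverses the order. It is also concave, with $0\le h'\le1/(1+\varepsilon)$. Lemmas 1 and 2 give the first claim.

For the regret we telescope as in György & Szepesvári (2016). Let $Z_t=-\log W_t$ and $X=-\log V_{t+1}\succeq0$. Then $X=Z_t+\eta F_t+c_tI$ and $Z_{t+1}=h(X)+m_tI$, where
$$c_t=\log\operatorname{tr}e^{-Z_t-\eta F_t},\qquad m_t=\log\operatorname{tr}e^{-h(X)} .$$
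The Golden–Thompson inequality and Hoeffding's lemma give $c_t\le-\eta\langle F_t,W_t\rangle+\eta^2/2$.

To bound $m_t$, note that $x-h(x)\le\varepsilon x(1+x)\le6\varepsilon\Lambda^2$ for $x\le2\Lambda$. For $x\ge2\Lambda$ we have $h(x)\ge\Lambda$, so $e^{-h(x)}\le\varepsilon/N$. Hence $m_t\le\log(e^{6\varepsilon\Lambda^2}+\varepsilon)\le7\varepsilon\Lambda^2$. Since $h(X)\preceq X$, we obtain
$$\eta\langle F_t,W_t-U_t\rangle\le\langle U_t,Z_t-Z_{t+1}\rangle+\eta^2/2+7\varepsilon\Lambda^2.\tag{5}$$

Next we show that $\operatorname{osc}(Z_t)\le L:=\sqrt{2\eta/\varepsilon}$. This holds for $t=1$. Since $h$ is increasing and subadditive, by induction
$$\operatorname{osc}(Z_{t+1})\le h(L+2\eta)\le\frac{L+2\eta}{1+\varepsilon L}=L .$$
It follows that $0\preceq Z_t\preceq(L+\log N)I$, and summation by parts gives
$$\sum_{t=q}^s\langle U_t,Z_t-Z_{t+1}\rangle\le L+\log N+\frac L2D_V(U_q^s).$$
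Summing (5) completes the proof. $\square$

**Corollary 7.** *Let $\Lambda=4\log(NT)$, $1\le k\le T/\Lambda$, $\eta=(k\Lambda/T)^{2/5}$ and $\varepsilon=\eta^2/\Lambda^2$. If $1+D_V(U_1^T)/2\le k$, then*
$$\mathcal R(U_1^T)\le10\,T^{3/5}(k\Lambda)^{2/5}.$$

*Proof.* We have $\log(N/\varepsilon)\le\Lambda/4+2\log\Lambda\le\Lambda$ and $3\varepsilon\Lambda\le3/\Lambda\le1$. Since $k\Lambda\eta^{-3/2}=\eta T$, the bound of Theorem 6 is at most $(\frac14+\sqrt2+\frac{15}2)\eta T$. $\square$

For discounting, the same argument gives $L=2\eta/\alpha$ and $m_t\le\alpha\log N$, which leads to the order $T^{2/3}$.

## 5. The price of stability

### 5.1. Non-expansive twists

A *one-matrix algorithm* consists of maps $\Phi:\mathbb S_0\to\mathbb S_0$ and $\Pi:\mathbb S_0\to K$ that commute with conjugation by orthogonal matrices. It starts at $Y_1=0$ and uses
$$W_t=\Pi(Y_t),\qquad Y_{t+1}=\Phi(Y_t)+F_t .$$
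The maps may depend on $N$, $T$ and the number of switches, and $\Pi$ need not be continuous. The algorithm is *non-expansive* if $\operatorname{osc}(\Phi(Y)-\Phi(Y'))\le\operatorname{osc}(Y-Y')$ for all $Y,Y'$.

TMD started at $I/N$ has this form for every orthogonally invariant Legendre regularizer $\Psi$ on the positive semidefinite cone and every fixed twist that commutes with conjugation: take $Y_t=-\nabla\Psi(V_t)/\eta$. For the entropy, non-expansiveness is the condition $\gamma=1$ of Lemma 1.

**Theorem 8.** *There is a universal constant $c>0$ such that the following holds for $3\le n\le N$, $T\ge2$ and $1\le k\le T$. Suppose that a non-expansive one-matrix algorithm has regret at most $R$, where $R\ge k$, for all loss sequences of length $T$ and all comparators with at most $k$ switches. Then*
$$R\ge\frac{c\,T}{n(\log T)^{1/5}}\Big(\frac kT\Big)^{\frac{2n-2}{5n-6}}.$$

The choices $n=3$ and $n=\max\{3,\lceil\log T\rceil\}$ give the following consequence.

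**Corollary 9.** *Under these assumptions, $R=\Omega(T^{5/9}k^{4/9}/(\log T)^{1/5})$ for every $N\ge3$. If also $N\ge\log T$, then $R=\Omega(T^{3/5}k^{2/5}/(\log T)^{6/5})$, so Corollary 7 is optimal up to logarithmic factors.*

The proof studies the *drift* $Y-\Phi(Y)$. Roughly, the drift must reach a constant within distance $R/k$ of the origin, and must be of order at most $R/T$ within distance $T/R$. Non-expansiveness lets it grow only about quadratically in between, which forces $R^5\gtrsim k^2T^3$.

Put $\rho=212R/T$ and $\delta=8n\rho$. We may assume $\delta<1/2$, since otherwise the theorem holds. In particular, $T\ge100R\ge100$. Loss sequences shorter than $T$ will be padded with zeros.

Split the coordinates into $n$ groups of size at least $m=\lfloor N/n\rfloor\ge N/(2n)$, the last of size exactly $m$. Identify $y\in\mathbb R^n$ with the diagonal matrix equal to $y_i$ on group $i$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. By symmetry under sign changes and permutations, $\Phi(y)$ and $\Pi(y)$ are diagonal and have equal entries wherever $y$ does.

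Let $w_i(y)$ be the total weight of group $i$ in $\Pi(y)$. Let $\beta(y)=y-\Phi(y)\in\mathbb R^n$, normalized to have smallest entry zero. Applying non-expansiveness to $y$ and a copy with two diagonal entries swapped gives $|\Phi_i(y)-\Phi_j(y)|\le|y_i-y_j|$. That is,
$$0\le\beta_i(y)-\beta_j(y)\le2(y_i-y_j)\qquad\text{if }y_i\ge y_j.\tag{6}$$
In particular, $\beta(y)$ vanishes at every minimal entry of $y$.

Call $y$ *free* if $\max_i\beta_i(y)\le1/2$. From a free $y$, the loss $y'-y+\beta(y)$ moves the state to any $y'$ with $\operatorname{osc}(y'-y)\le1$. Call a free state *accessible* if it can be reached from $0$ in at most $26R$ rounds.

**Lemma 10.** *For some $a\in[0,6R/k]$, the state $ae_n$ is not free.*

*Proof.* Let $j=\lceil k/2\rceil$ and $\ell=\lfloor2R/j\rfloor+2\le6R/k$, and suppose $0,e_n,\dots,\ell e_n$ are all free. Move from $0$ to $\ell e_n$ and back in unit steps. Use a comparator supported on group $1$ on the way out, and on group $n$ on the way back.

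The regret of an outward step is $(1+\beta_n)w_n\ge w_n$. That of a return step is $(1-\beta_n)(1-w_n)\ge(1-w_n)/2$. Each interior state is left once in each direction, so the trip has regret at least $(\ell-1)/2>R/j$. Making $j$ trips takes $2\ell j\le8R\le T$ rounds and $2j-1\le k$ switches, a contradiction. $\square$

**Lemma 11.** *(i) If $y,y'$ are accessible, have a common minimal index, and satisfy $\operatorname{osc}(y'-y)\le1$, then*
$$\langle w(y),\beta(y)\rangle\le\rho,\qquad\langle w(y)-w(y'),y'-y\rangle\le\rho .$$
*(ii) Let $\xi\ge0$ satisfy $\max_i\xi_i\le S\le1/(16n\rho)$ and $\langle w(y),\xi\rangle\ge S/(2n)$. Suppose the segment from $y$ to $y+\xi$ is accessible, and $y$ has minimal indices both inside and outside the support of $\xi$. Then $\beta_i(y+\xi)\le\delta$ for some $i$ in the support of $\xi$.*

*Proof.* (i) Go to $y$, incurring regret at least $-52R$, and then alternate between $y$ and $y'$ for at least $T/4$ pairs of rounds. Against a constant comparator on the common minimal group, each pair has regret
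$$\langle w(y)-w(y'),y'-y\rangle+\langle w(y),\beta(y)\rangle+\langle w(y'),\beta(y')\rangle .$$
This is therefore at most $53R/(T/4)=\rho$. The last two terms are non-negative, which gives the second inequality. Taking $y'=y$ gives the first.

(ii) If $S\le4n\rho$, apply (6) at $y+\xi$ to the two given indices. Otherwise $\rho\lceil S\rceil^2\le S/(4n)$. Cut the segment into $\lceil S\rceil$ equal steps and sum the second inequality of (i) to get
$$\langle w(y+\xi),\xi\rangle\ge\langle w(y),\xi\rangle-\rho\lceil S\rceil^2\ge S/(4n).$$
So the support of $\xi$ has weight at least $1/(4n)$ at $y+\xi$. The first inequality of (i) now gives the claim. $\square$

So far non-expansiveness has been used only for diagonal matrices. The next lemma compares two states that do not commute. It is a quantitative form of Löwner's $2\times2$ determinant test.

**Lemma 12.** *Let $i,j<n$ be distinct, let $u\in(0,1)$, and let $y'=y+\lambda e_i+(1-u)\lambda e_n$, where $z:=y_n-y_j>\lambda>0$. Suppose $\beta_i-\beta_j$ increases by at most $\delta$ from $y$ to $y'$. If $g$ and $g'$ are the values of $\beta_n-\beta_j$ at $y$ and $y'$, then*
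$$g'\le\frac{z+\lambda}{z-\lambda}\Big(g+\frac{2\delta}u\Big).$$

*Proof.* Shift $y,y',\Phi(y),\Phi(y')$ so that they vanish on group $j$, and let $z'=z+(1-u)\lambda$. Pair the coordinates of group $n$ with $m$ coordinates of group $j$. Let $O$ rotate each of these planes by an angle $\theta$ with $zz'\sin^2\theta=u\lambda^2$.

On each plane, $Oy'O^\top-y$ has trace $(1-u)\lambda$ and determinant $-u\lambda^2$, and hence eigenvalues $\lambda$ and $-u\lambda$. Its other eigenvalues lie in $\{0,\lambda\}$, so its oscillation is $(1+u)\lambda$.

The matrix $O\Phi(y')O^\top-\Phi(y)$ has an eigenvalue of at least $\lambda-\delta$, on group $i$. By non-expansiveness, all its eigenvalues are at least $-\mu$, where $\mu=u\lambda+\delta$. Its block on each plane has trace $(1-u)\lambda-(g'-g)$ and determinant $-u\lambda^2(1-g/z)(1-g'/z')$. The determinant of this block plus $\mu I$ is non-negative, which rearranges to
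$$g'-g\le\lambda+\delta-\lambda\Big(1-\frac\delta\mu\Big)\Big(1-\frac gz\Big)\Big(1-\frac{g'}{z'}\Big)\le\frac{\lambda(g+g')}z+\frac{2\delta}u .$$
The last step uses $g,g'\ge0$, which follows from (6), and $\lambda/\mu\le1/u$. Solving for $g'$ proves the lemma. $\square$

*Proof of Theorem 8.* Set
$$M=n-1,\quad u=\frac1{\log T},\quad\gamma=1-u-\frac1M,\quad p=\frac2\gamma,\quad d=\frac1{32n^2\rho},\quad\Delta=\gamma Md .$$
Then $\frac14\le\gamma<1$ and $2<p\le8$. For $x\in[0,d]^M$ with $\min_ix_i=0$, write $|x|=\sum_ix_i$ and
$$y(a,x)=\big(x,\ a+(1-u)|x|\big).$$
Let $\Omega$ consist of these points for $a\ge(n+1)d$, together with the points $y(a,0)=ae_n$ for all $a\ge0$. The last entry is maximal on $\Omega$, so $\max_i\beta_i=\beta_n$ there.

Call $a+\gamma|x|$ the *depth* of $y(a,x)$. Among the points of $\Omega$ with $\beta_n\ge1/2$, let $y^*=y(a^*,x^*)$ have the least depth, $\sigma$. By Lemma 10, $\sigma\le6R/k$.

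From now on we consider only points of $\Omega$ of depth at most $\sigma$. Each of them, other than $0$, is a limit of points of smaller depth, so all of them are free. They are also accessible: going from $0$ to $ae_n$ and then straight to $y(a,x)$ takes at most $a+|x|+2\le4\sigma+2\le26R$ rounds. Lemma 11(ii) gives two facts about these points.

* **(a)** *If $a\le2nd$, then $\beta_n(ae_n)\le\delta$.* Take $y=0$, $\xi=ae_n$ and $S=a$, and use $w_n(0)=m/N$.
* **(b)** *If $x_i$ is a smallest positive entry of $x$, then $\beta_i(y(a,x))\le\delta$.* Take $y=ae_n$, $\xi=y(a,x)-ae_n$ and $S=|x|$. The hypothesis on $\langle w(y),\xi\rangle$ holds because $w_l(y)\ge(1-w_n(y))/(2n)$ for all $l<n$. By (6), the index $i$ has the least drift in the support of $\xi$.

Now pass from $ae_n$ to $y(a,x)$ by raising the positive entries of $x$ one at a time, largest first. By (b), Lemma 12 applies to each step, with $j$ a zero entry of $x$. Here $g$ and $g'$ are the values of $\beta_n$ before and after the step.

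For $x=(d,\dots,d,0)$ we can make one more step, with $i=M$, $j=1$ and $\lambda=d$. Modulo the identity, it ends at $(a+\Delta)e_n$. The difference $\beta_M-\beta_1$ is at least $-\delta$ before this step, by (b), and is zero after it. So Lemma 12 applies again, with $g\le\beta_n(y)$ and $g'=\beta_n(y')$.

In all these steps $\lambda\le d$ and $z\ge a-d$. Hence a *sweep* of at most $M$ steps from $ae_n$, ending at $y(a,x)$ or at $(a+\Delta)e_n$, ends with
$$\beta_n\le\exp\Big(\frac{2Md}{a-2d}\Big)\Big(\beta_n(ae_n)+\frac{2M\delta}u\Big).\tag{7}$$

By (a) and the definition of $\Omega$, we have $a^*\ge(n+1)d$. So we can write $a^*=a_J$, where $a_l=a_1+(l-1)\Delta$ and $(n+1)d\le a_1\le2nd$. The point $y^*$ is reached from $a_1e_n$ in $J$ sweeps, all within depth $\sigma$. Since $a_l-2d\ge l\Delta$, the exponential factor in (7) is at most $e^{p/l}$ for the $l$th sweep. Using (a) and $\prod_{l=i}^Je^{p/l}\le(eJ/i)^p$, we get
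$$\frac12\le\beta_n(y^*)\le(eJ)^p\Big(\delta+\frac{2M\delta}u\sum_{i\ge1}i^{-p}\Big)=O\Big(\frac{n^2\rho J^p}u\Big).$$

Since $J\le\sigma/\Delta=O(n\rho^2T/k)$, it follows that
$$\rho^{2p+1}=\Omega\big(u\,n^{-p-2}(k/T)^p\big).$$
Finally, $2p+1\ge\max\{5,p+2\}$ and
$$\frac p{2p+1}=\frac2{4+\gamma}\le\frac{2n-2}{5n-6}+\frac u8 .$$
As $(k/T)^{u/8}\ge e^{-1/8}$, the theorem follows. $\square$

### 5.2. Sharing twists

Theorem 8 leaves open whether a twist could expand some distances and still have moderate sensitivity. For sharing twists this is impossible as soon as the regret exponent is below $3/5$.

**Theorem 13.** *Fix $N\ge3$ and $\nu\in(0,1/10)$, and let $T$ be sufficiently large. Suppose that Algorithm 1, with any sharing twist and any step size, has regret at most $R=T^{3/5-\nu}$ for all loss sequences and all comparators with at most one switch. Then its sensitivity is at least $\exp(T^{1/5})$.*

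*Proof.* Asymptotic statements refer to $T\to\infty$ and are uniform in $b$ and $\eta$. Normalize $b(0)=0$. By Lemma 2, we may use (6) and Lemmas 10 and 11, with $n=N$, $k=1$ and $Y_t=X_t/\eta$. We have
$$\eta\beta_N(ae_N)=b(c_a+\eta a)-b(c_a),\qquad c_a=\log(N-1+e^{-\eta a})\in[0,\log N].$$

*Consequences of the regret bound.* Let $a^*\le6R$ be the least $a\ge0$ with $\beta_N(ae_N)=1/2$. The states $ae_N$ with $0\le a\le a^*$ are accessible, and $a^*>1$ by Lemma 11(ii). Lemma 11(i), applied to $0$ and $e_N$, gives
$$\frac1N-\frac1{1+(N-1)e^{\eta/2}}\le\rho ,$$
so $\eta=O(\rho)$.

Since $w_N(ae_N)\ge e^{-\eta a}/N$, the same lemma gives $\beta_N(ae_N)\le N\rho e^{\eta a}$ for $a\le a^*$. Hence $\eta a^*\to\infty$, and in particular $\eta\ge1/T$. Taking $\eta a=x+1$ and using convexity, we also get
$$b'(x)=O(\eta\rho)\qquad\text{for each fixed }x.\tag{8}$$

Let $\bar x=c_{a^*}+\eta a^*$. Then $\bar x\to\infty$, $\bar x=O(\eta R)=O(R^2/T)$, and $\eta/2\le b(\bar x)\le\eta$. Put $p=2+\nu$ and $\mu=\eta\bar x^{-p}/5$. As $\bar x^\nu=O(T^{\nu/5})$,
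$$\frac{\eta\rho}\mu=O\Big(\frac{R^5T^{\nu/5}}{T^3}\Big)=o(1),\qquad T\mu=\Omega\Big(\frac{T^2}{R^3T^{\nu/5}}\Big)=\Omega(T^{1/5+\nu}).\tag{9}$$

*A point of superquadratic growth.* Let $z\ge1$ be a constant, chosen below, and let $x_0=z+\log N$. We claim that some $x^*\in[x_0,\bar x]$ satisfies
$$q:=b'(x^*)=\frac{p\,b(x^*)}{x^*}+\mu.\tag{10}$$
By (8) and (9), both $b'(x_0)$ and $b(x_0)$ are $o(\mu)$. If there were no such point, continuity would give $(b(x)/x^p)'<\mu x^{-p}$ on the whole interval. Integrating would give $b(\bar x)\le2\mu\bar x^p<\eta/2$, a contradiction. Note that $\mu\le q\le4\eta/x^*=o(1)$.

*A loop of states.* Consider the states
$$X=\operatorname{diag}\big(0,\min\{y,z\},\dots,\min\{y,z\},y\big),$$
with $x_1,\dots,x_N$ as in (2). The value $x_N$ increases with $y$ and equals $x^*$ at some $y^*\in[z,x^*]$. Raise $y$ from $0$ to $y^*$ in $\lceil y^*/\eta\rceil$ equal steps, hold it for $\lceil A/q\rceil$ rounds, where $A=37(4+\nu)/\nu$, and return. This is possible because $\operatorname{osc}B(X)\le b(x^*)\le\eta$. Travel takes at most $4x^*/\eta\le16/q$ rounds, so the whole loop takes $O(1/\mu)$ rounds.

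By (1) and (2), the derivative of one round acts by
$$H_{ij}\mapsto(1-b[x_i,x_j])H_{ij}\quad(i\ne j),\qquad H_{ii}\mapsto(1-b'(x_i))H_{ii}+b'(x_i)\langle G(X),H\rangle .$$
Let $\pi$ and $\omega$ be the products over the loop of $1-b'(x_N)$ and of $1-b[x_1,x_N]$, respectively. All factors lie in $[1-q,1]$, so travel contributes at least $e^{-17}$ to each product. Thus
$$e^{-A-18}\le\pi\le e^{-A}.$$
While $y$ is held, (10) gives $b[x_1,x^*]\le b(x^*)/(x^*-\log N)\le q/(2+\nu/2)$, provided $z$ is large enough. Therefore
$$\omega^2\ge e^{-35}e^{-4A/(4+\nu)}=e^{2-A}\ge4\pi.\tag{11}$$

Suppose $\operatorname{osc}(H)=1$. The diagonal update takes convex combinations, so the diagonal entries stay in their initial range. For $i<N$ we always have $x_i\le x_0$, so by (8) and (9) the entry $H_{ii}$ changes by $o(1)$ in total. The same holds for $H_{NN}$ over the rounds with $y<z$. In the other rounds, $|\langle G(X),H\rangle-H_{11}|\le Ne^{-z}$. So the loop replaces $H_{NN}$ by $\pi H_{NN}+(1-\pi)H_{11}$, up to an error of $Ne^{-z}+o(1)$.

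*Amplification.* As in Theorem 5, we may assume that $H$ has extreme eigenvalues $0$ and $1$ and a third eigenvalue $s\ge1/2$. Run the loop in a basis in which $H$ is diagonal except for the block on coordinates $1$ and $N$ shown on the left below, where $\tan^2\theta=\pi$. Up to the errors above, this block is transformed by
$$s\begin{pmatrix}\sin^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&\cos^2\theta\end{pmatrix}\longmapsto s\begin{pmatrix}\sin^2\theta&\omega\sin\theta\cos\theta\\ \omega\sin\theta\cos\theta&\pi\cos^2\theta+(1-\pi)\sin^2\theta\end{pmatrix}.$$
By (11), the new determinant is at most $s^2\sin^2\theta\cos^2\theta\,(2\pi-\omega^2)\le-\pi^2/8$. The larger eigenvalue is at most $2$, so the smaller is at most $-\pi^2/16$. The eigenvalue $1$ outside the block changes by $o(1)$. Hence the loop multiplies $\operatorname{osc}(H)$ by at least
$$1+\pi^2/16-Ne^{-z}-o(1).$$
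The lower bound on $\pi$ does not depend on $z$, so we can choose $z$ to make this factor at least $1+c$ for a constant $c>0$.

Now play $F_1=0$, followed by $\Omega(T\mu)$ loops, each in the basis suited to the current $H$. Differentiate with respect to $F_1$ in the direction $E_1$, so that initially $H=\eta E_1$. At the final state $0$, the derivative of the prediction is
$$-\frac{1-b'(\log N)}N\Big(H-\frac{\operatorname{tr}H}NI\Big),$$
whose trace norm is at least $\operatorname{osc}(H)/(2N)$. The sensitivity is therefore at least $\eta(1+c)^{\Omega(T\mu)}/(2N)$. By (9) and $\eta\ge1/T$, this exceeds $\exp(T^{1/5})$. $\square$

## 6. Conclusion

On the simplex, fixed share both tracks and forgets. For matrices of size at least three it keeps its regret bound, but it can be exponentially unstable. We showed that requiring a non-expansive twist changes the optimal exponent of the shifting regret from $1/2$ to $3/5$ once $N\ge\log T$, and that a linear fractional twist attains this exponent.

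The lower bounds concern worst-case losses and time-invariant algorithms whose state is a single matrix. They do not cover algorithms with a larger state. Theorem 8 is also specific to the oscillation norm: projected gradient descent is non-expansive in the Frobenius norm, although its regret bound is polynomial in $N$. For fixed $N$ and general non-expansive twists, the optimal exponent lies between $(3N-4)/(5N-6)$ and $3/5$, and we leave its exact value open.
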